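# Limits of Input/Output Delay Compensation for Retarded Systems by Constant Point Delays: A Borsuk–Ulam Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential predictors replace the integral terms of predictor feedback by finitely many constant point delays, under a global Lipschitz condition. This paper shows that for general retarded systems no such replacement is possible. We construct a smooth five-dimensional system with one point delay in the state and linear growth. Without input/output delays, a linear feedback makes it globally exponentially stable, and input-to-state stable with respect to measurement errors. Yet under any positive input or output delay, every controller with finitely many states, finitely many constant point delays and continuous right-hand sides leaves some closed-loop solution unbounded. The controller may measure the whole state, depend on time, use incommensurate delays, and be reset by continuous maps at prescribed instants.

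The constancy of the delays is essential. Consider any system with one point delay in the state that is forward complete (with the delayed state regarded as an input) and globally stabilizable by memoryless feedback in the absence of input/output delays. We show that it is globally stabilized, from delayed full-state measurements, by a controller with periodic resets in which a single delay varies at an arbitrarily small rate.

**Index Terms.** Retarded systems, input/output delays, sequential predictors, global Lipschitz continuity, fundamental limitations.

## I. Introduction

A feedback law that acts through a delay has to anticipate the state of the plant. How much memory this requires, and in what form, is a basic question in the control of time-delay systems.

For linear systems, the reduction method [1] compensates any input delay by an integral over past inputs. Krstic [15] extended predictor feedback to forward complete nonlinear systems, and Bekiaris-Liberis [3] treated simultaneous input and state delays. Sampled and delayed measurements were handled in [13]. These designs need no global Lipschitz continuity (GLC), but they contain integral terms. In the linear case with commensurate delays, such terms can be avoided by finite-dimensional compensators [12]. In the nonlinear case, the global numerical implementation in [14] lets the number of grid points depend on the state.

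Two lines of work seek nonlinear controllers of fixed size without integrals. The first uses delay-free laws, such as nested saturations [18] and dynamic gains [16], and relies on structural properties of the plant. The second uses chains of observers [10] or sequential predictors [4], [6], [17], which are finite cascades of model copies coupled by constant point delays. Bilinear systems are covered in [5]. Saturated chains are developed in [2] for faster-growing nonlinearities.

Yu and Lin [22] recently proved that sequential predictors achieve global asymptotic stabilization (GAS) of retarded systems, for all initial conditions of the chain. They assume that the plant is GLC in the state, and that the loop without input delay is globally exponentially stable (GES) or input-to-state stable (ISS). This leaves a gap between [3] and [22]. It is natural to hope that nonlinear injection terms, adaptive or periodic gains, or better chosen delays would remove the GLC condition, so that constant point delays could do everything that integral predictors do.

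We prove that the gap cannot be closed.

- Theorem 3.1 gives one smooth retarded system of linear growth that satisfies every hypothesis of the state feedback theorems in [22] except GLC. Under any positive input or output delay, no continuous controller with finitely many states and constant point delays keeps all solutions bounded.
- Theorem 4.1 shows that the obstruction disappears if one delay may vary slowly. For plants with one point delay in the state and a full-state output, forward completeness and stabilizability without input/output delays (Assumptions 2.1 and 2.2) are then sufficient.

To our knowledge, no obstruction of this kind was known. The proof borrows two ideas from other fields. The plant follows a path through a tree stored in its own history, as in the pointer-jumping problems of communication complexity [20], [21]. The counting in [21] suggested ours. The Borsuk–Ulam theorem is used to limit what finitely many continuous variables can encode, as in the theory of nonlinear widths [7]. The main difficulty is that the controller sees the whole tree from the outset, has infinite-dimensional memory, and has unlimited time to catch up with the plant.

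Section II defines the controller class and collects the lemmas. Section III proves the impossibility theorem. Section IV presents the design with one varying delay. Section V extends the obstruction to an input-affine system, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $x_t$ is the history segment of $x$, and $\|\cdot\|_c$ is the supremum norm. $\mathbb S^n$ is the unit sphere in $\mathbb R^{n+1}$. We write $\#S$ for the cardinality of a finite set and $|Z|$ for the Lebesgue measure of $Z\subset\mathbb R$. For a sign vector $\varepsilon$, put $\varepsilon^S=\prod_{l\in S}\varepsilon_l$ and $\varepsilon a=(\varepsilon_la_l)_l$.

## II. Standing Assumptions and Key Lemmas

We study retarded systems

$$\dot x(t)=f\big(x(t),x(t-\delta),u(t-d)\big),\qquad y(t)=x(t-\tau),\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^p$, $\delta>0$, $d,\tau\ge0$, and $f$ is locally Lipschitz with $f(0,0,0)=0$. The following assumptions are of the kind used for predictor feedback.

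**Assumption 2.1.** The ordinary differential equation $\dot x=f(x,w,u)$ is forward complete for all measurable, locally bounded inputs $(w,u)$.

**Assumption 2.2.** There are a locally Lipschitz $\alpha$ with $\alpha(0)=0$ and a function $\beta\in\mathcal{KL}$ such that the solutions of $\dot x(t)=f(x(t),x(t-\delta),\alpha(x(t)))$ satisfy $\|x(t)\|\le\beta(\|x_0\|_c,t)$ for all $t\ge0$.

**Definition 2.3.** A *point-delay controller* consists of constants $h_1,\dots,h_M>0$, a set $\mathcal T\subset(0,\infty)$ with finitely many points in each bounded interval, and continuous maps $G,H,R$. Its finite-dimensional signals $z,\eta$ obey

$$\xi(t)=\big(y(t),\,z(t),\,(y,z,\eta)(t-h_1),\dots,(y,z,\eta)(t-h_M)\big),\tag{2}$$

$$\dot z(t)=G(t,\xi(t)),\qquad \eta(t)=H(t,\xi(t)),\qquad z(t)=R(t,\xi(t^-))\ \text{ for }t\in\mathcal T.\tag{3}$$

The input $u$ consists of the first $p$ components of $\eta$.

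Initial data are given on a bounded interval long enough for the equations to make sense. All signals are piecewise continuous and right-continuous, and derivatives are right derivatives. The state $x$ is continuous. After the initial time, $z$ jumps only on $\mathcal T$.

**Remark 2.4.** For the plant (1), this class contains the sequential predictors of [22], of any length and with any continuous injection terms. It also contains:

- delay-free dynamic and adaptive controllers, including continuous nonsmooth ones;
- explicit quadratures of the integral predictor on a fixed grid;
- sampled-data controllers with prescribed sampling instants, fixed memory and continuous update maps.

In the next two lemmas, $\tau=0<d$, the loop starts at a time $s_0$, the initial data of the controller are fixed, and

$$\|f(x,w,u)\|\le C_*(\|x\|+\|w\|)\qquad\text{for all }x,w,u.\tag{4}$$

Write $X=(x,z)\in\mathbb R^\nu$ and $\mathcal H=\{\delta,d,h_1,\dots,h_M\}$, and let

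$$\Sigma=\Big\{\sum_{h\in\mathcal H}j_hh:\ j_h\in\{0,1,2,\dots\}\Big\}.\tag{5}$$

A controller is called *regular* if $G,H,R$ are smooth and bounded. By the method of steps, a regular controller gives unique solutions defined for all $t\ge s_0$.

**Lemma 2.5.** Let regular controllers with the same dimensions, delays and reset instants converge locally uniformly to a point-delay controller. Let the initial functions of the plant converge uniformly. Then a subsequence of the solutions converges, uniformly on compact subsets of an interval $[s_0,T^*)$, to a solution of the limiting loop. Either $T^*=\infty$ or this solution is unbounded as $t\to T^*$.

*Proof:* See the Appendix.

In particular, for a fixed regular controller, $X(t)$ depends continuously on the initial function of the plant.

The next lemma says that information stored in an interval can leave the translates of that interval only through the values of $X$ at their right endpoints.

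**Lemma 2.6.** Let $(X,\eta)$ and $(\tilde X,\tilde\eta)$ be two solutions under one regular controller. Suppose that their initial functions agree outside an open interval $I$ with right endpoint $b\le s_0$. If $X=\tilde X$ on $(b+\Sigma)\cap[s_0,T]$, then the two solutions agree at every $t\le T$ outside $I+\Sigma$.

*Proof:* The set $I+\Sigma$ is a locally finite union of open intervals. Its complement $Q$ is closed, and $t\in Q$ implies $t-h\in Q$ for all $h\in\mathcal H$. Let $t^*\ge s_0$ be the infimum of the points of $Q$ at which the solutions differ, and suppose that $t^*\le T$.

We first show that $X(t^*)=\tilde X(t^*)$. This holds by hypothesis if $t^*=s_0$ or $t^*\in b+\Sigma$. Otherwise a left neighborhood of $t^*$ lies in $Q$. All left limits at $t^*$ and at the points $t^*-h$ then agree, and the equality follows from continuity or from the reset rule. By (3), also $\eta(t^*)=\tilde\eta(t^*)$.

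Hence $t^*$ is a limit from the right of points of $Q$. By local finiteness, $[t^*,t^*+\epsilon)\subset Q$ for some $\epsilon>0$. We may take $\epsilon<\min\mathcal H$, with no reset in $(t^*,t^*+\epsilon)$. On this interval the delayed signals agree, so $X$ and $\tilde X$ solve the same initial value problem. The solutions therefore agree there, which contradicts the definition of $t^*$. ∎

We also need a known Borsuk–Ulam theorem for products of spheres; see [9].

**Lemma 2.7.** Let $\Lambda$ be a finite set of integers and $S_1,\dots,S_N$ nonempty subsets of $\Lambda$. Let $F_i:\prod_{l\in\Lambda}\mathbb S^{n_l}\to\mathbb R$ be continuous, with $F_i(\varepsilon a)=\varepsilon^{S_i}F_i(a)$ for all $\varepsilon\in\{\pm1\}^\Lambda$. If $\#\{i:\max S_i=l\}\le n_l$ for each $l$, then $F_1,\dots,F_N$ have a common zero.

*Proof:* The mod 2 cohomology ring of $\prod_l\mathbb{RP}^{n_l}$ is generated by classes $s_l$ with relations $s_l^{n_l+1}=0$. Each $F_i$ is a section of a line bundle over this space whose first Stiefel–Whitney class is $\sum_{l\in S_i}s_l$. If there were no common zero, the top class $\prod_i\sum_{l\in S_i}s_l$ of the direct sum would vanish [19]. But the monomial $\prod_is_{\max S_i}$ occurs exactly once in this product, since it alone maximizes the sum of the indices. It is nonzero by hypothesis. ∎

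**Lemma 2.8.** For integers $n\ge0$ and $N\ge1$, there is a continuous odd map $\Psi:\mathbb S^n\to[-1,1]^N$ such that each $\Psi(a)$ has at most $n$ coordinates in $(-1,1)$.

*Proof:* If $N\le n$, take $\Psi=0$. Otherwise let $p_a(j)=\sum_{i=0}^na_ij^i$. This polynomial has at most $n$ zeros. By compactness, the $(n+1)$-th smallest of $|p_a(1)|,\dots,|p_a(N)|$ is at least some $c>0$ on $\mathbb S^n$. Let $\Psi(a)_j$ be $p_a(j)/c$ saturated at $\pm1$. ∎

**Lemma 2.9** (Erdős [8]). Let $\omega_1,\dots,\omega_n$ be independent uniform signs and let $\lambda_i\ge\underline\lambda>0$. The probability that $\sum_i\omega_i\lambda_i$ lies in a given open interval of length $2\underline\lambda$ is at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$.

## III. Impossibility of Stabilization via Constant Point Delays

The main result of the paper is the following.

**Theorem 3.1.** There is a system (1) with $n=5$, $p=1$, $\delta=1$ and $f\in C^\infty$ that has the following properties.

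1. The map $f$ satisfies the linear growth condition (4).
2. If $u(t-d)$ is replaced by $x_3(t)+\mu(t)$, with $\mu$ measurable and locally bounded, then for some constants $C_*,\lambda_*>0$,
$$\|x(t)\|\le C_*e^{-\lambda_*t}\|x_0\|_c+C_*\sup_{0\le s\le t}|\mu(s)|^2 .\tag{6}$$
3. Let $d,\tau\ge0$ with $d+\tau>0$. Take any point-delay controller and any initial data for it. Then, for some continuous initial function of the plant, the closed loop has a solution that either escapes to infinity in finite time or satisfies $\|x(t)\|\ge e^{2t}$ for all $t\ge0$.

Properties 1 and 2 imply Assumptions 2.1 and 2.2. They also give the GES and ISS hypotheses of [22, Theorems 3.1 and 5.3], with the linear feedback $\alpha(x)=x_3$. Thus GLC cannot be weakened to linear growth in those theorems, even if the sequential predictor is replaced by an arbitrary point-delay controller.

To describe the system, fix smooth functions $\chi,\kappa:\mathbb R\to[0,1]$. Let $\chi=1$ on $[-\frac14,\frac14]$ and $\chi=0$ outside $(-\frac12,\frac12)$. Let $\kappa=0$ on $(-\infty,1]$ and $\kappa=1$ on $[2,\infty)$. The system is

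$$\begin{aligned}
\dot x_1&=-x_1+e^{-1}x_1(t-1),\\
\dot x_2&=-x_2+K(x_2,x_4)\,x_1,\\
\dot x_3&=-x_3+D(x_2,x_4)\,x_4,\\
\dot x_4&=-x_4+3\kappa(x_4)\chi(x_5)\,x_4,\\
\dot x_5&=-x_5+\kappa(2x_4)\,\chi\Big(\frac{u(t-d)-x_3}{\sqrt{x_4}}\Big).
\end{aligned}\tag{7}$$

The last term is taken to be zero for $x_4\le\frac12$. The functions $K$ and $D$ are smooth, bounded by one, and constructed below.

**Remark 3.2.** Each state has a simple role. The history of $x_1$ stores one number at each node of an infinite binary tree. The state $x_4$ grows exponentially and serves as a clock. The pointer $x_2$ descends the tree, turning left or right according to the number at its current node. The state $x_3$ is a weighted sum of the turns. Finally, $x_5$ stops the growth of $x_4$ once the input has followed $x_3$ for long enough. To prevent growth, a controller must therefore run ahead of the plant in the tree.

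### A. Construction of $K$ and $D$

For each *level* $l\ge1$ put

$$k(l)=\lfloor\log_2l\rfloor,\qquad t_l=k(l)-1+l\,2^{-k(l)},\qquad J_l=(t_l,t_{l+1}).$$

The levels with $k(l)=k$ form *round* $k$. Their intervals $J_l$ divide $[k,k+1]$ into $2^k$ equal parts. The pulse $q_l(t)=\chi(2^{k(l)}(t-t_l)-\frac12)$ vanishes outside $J_l$ and equals one on the middle half of $J_l$.

The nodes of level $l$ are the words $v\in\mathcal W_l=\{\pm1\}^{l-1}$. For each of them choose $\varphi_v\in C_c^\infty(J_l-k(l)-1)$, orthogonal to all polynomials of degree at most $k(l)$, so that the whole family $\{\varphi_v\}$ is orthonormal in $L^2(-1,0)$. This can be done one word at a time, since each choice is subject to finitely many linear conditions. Define

$$g_v(t)=(-1)^{k(l)+1}\varphi_v^{(k(l)+1)}\big(t-k(l)-1\big),$$

which is supported in $J_l$. Put $\gamma_0=1$, and choose positive numbers $c_l$ and then $\gamma_l$ such that

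$$c_l\sum_{v\in\mathcal W_l}\|\varphi_v\|_c\le2^{-l},\qquad \gamma_l\le\frac{\gamma_{l-1}}4,\qquad \frac{\gamma_l}{c_l}\,e^{k(l)+1}\max_{v\in\mathcal W_l}\|g_v\|_c\le\frac{\gamma_{l-1}}4.\tag{8}$$

For $v\in\mathcal W_l$ let

$$r_v=\sum_{i=1}^{l-1}\gamma_iv_i,\qquad \chi_v(r)=\chi\Big(\frac{r-r_v}{\gamma_{l-1}}\Big).$$

Distinct words of level $l$ satisfy $|r_v-r_{v'}|\ge\frac43\gamma_{l-1}$. Hence the functions $\chi_v$ of one level have disjoint supports. Set

$$\tilde K(t,r)=\sum_{l\ge1}\frac{\gamma_l}{c_l}\sum_{v\in\mathcal W_l}\chi_v(r)g_v(t),\qquad \tilde D(t,r)=\sum_{l\ge2}q_l(t)\sum_{v\in\mathcal W_l}v_{l-1}\chi_v(r).\tag{9}$$

Both sums are locally finite and have at most one nonzero term at each point. Thus $\tilde K$ and $\tilde D$ are smooth, bounded by one, and zero for $t\le0$. Finally, let

$$(K,D)(x_2,x_4)=(\tilde K,\tilde D)\big(\tfrac12\ln x_4,\ x_2\sqrt{x_4}\big)\quad\text{for }x_4>0,\tag{10}$$

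and $K=D=0$ for $x_4\le0$. These functions vanish for $x_4\le1$, so they are smooth on $\mathbb R^2$. The construction does not involve $d$, $\tau$ or a controller.

### B. Proof of Properties 1 and 2

Property 1 follows from $|K|,|D|\le1$ and $\kappa(2x_4)\le2|x_4|$.

For Property 2, fix $t$ and let $\bar\mu=\sup_{[0,t]}|\mu|$. Consider a subinterval $[s,s']$ on which $x_4\ge\max\{1,16\bar\mu^2\}$. There $\dot x_5=1-x_5$, so $x_5$ spends at most $\ln3$ units of time in $(-\frac12,\frac12)$. Hence

$$x_4(s')\le27e^{-(s'-s)}x_4(s).$$

On the forward invariant set $x_4\le1$ we have $\dot x_4=-x_4$. If $16\bar\mu^2\le1$, these two facts give $|x_4(t)|\le27e^{-t}|x_4(0)|$. If $16\bar\mu^2>1$, each excursion above $16\bar\mu^2$ starts either at time zero or at that value. In both cases,

$$|x_4(t)|\le27e^{-t}|x_4(0)|+432\bar\mu^2.$$

The state $x_1$ decays exponentially by Halanay's inequality, since $e^{-1}<1$. The states $x_2,x_3,x_5$ obey stable first-order linear equations whose forcing terms are bounded by $|x_1|$, $|x_4|$ and $2|x_4|$. This proves (6).

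### C. Proof of Property 3

It suffices to treat $\tau=0<d$. Indeed, let $(\tilde x,z,\eta)$ solve the loop with input delay $d+\tau$ and no output delay. Then $x(t)=\tilde x(t+\tau)$, with the same $z$ and $\eta$, solves the loop with delays $d,\tau$. If the controller escapes in finite time, $\tilde x$ is first continued for $\tau$ more units of time with the input already issued.

**Step 1: Choice of constants.** Let

$$\theta=\min\{d/2,\,1/16\},\qquad N_k=\#\big(\Sigma\cap[0,k+1]\big).$$

By (5), $N_k$ grows at most polynomially in $k$. There exist $\rho\in(0,\theta)$ and $c_*\in(0,1)$ such that

$$|j-\sigma-\rho|\ge c_*2^{-j/2}\qquad\text{for all integers }j\ge1\text{ and all }\sigma\in\Sigma.\tag{11}$$

Indeed, the values $\rho>0$ that violate (11) have measure at most $2c_*\sum_jN_j2^{-j/2}$, which is less than $\theta$ for small $c_*$.

Define

$$e_m=2\nu m\,N_{k(m)}\,2^{\,2k(m)N_{k(m)}-\sqrt m/3}.$$

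Since $k(m)N_{k(m)}$ is bounded by a polynomial in $\log m$, the series $\sum e_m$ converges. Choose an integer $k_0\ge1$, and put $l_0=2^{k_0}$, with $k_0$ so large that

$$\begin{gathered}
c_*2^{(k_0-1)/2}\ge2,\qquad \sum_{m\ge l_0}e_m\le\frac14,\qquad \sum_{k\ge k_0}86\,\theta^{-1/2}N_k2^{-k/2}\le\frac1{64},\\
4N_k+3\le\theta2^{k-2}\quad\text{for all }k\ge k_0.
\end{gathered}\tag{12}$$

These constants depend only on $\nu$ and the delays, and not on $G,H,R$. We relabel time so that the loop starts at $s_0=k_0$. This only shifts the reset instants and the time arguments of the controller. In Steps 2–5 the controller is assumed to be regular.

**Step 2: Initial functions and the motion of the pointer.** Let $v^0=(1,\dots,1)\in\mathcal W_{l_0}$. For $l\ge l_0$, let $\mathcal V_l\subset\mathcal W_l$ be the set of the $2^{l-l_0}$ words that begin with $v^0$. A *table* is a family $A=(A_v)$ of numbers in $[-1,1]$ indexed by $\bigcup_{l\ge l_0}\mathcal V_l$. The tables form a compact metrizable space in the product topology.

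Let $W_A$ solve $\dot W(t)=W(t-1)$ for $t\ge0$, with

$$W_A=\sum_{l\ge l_0}c_l\sum_{v\in\mathcal V_l}A_v\varphi_v\qquad\text{on }[-1,0].$$

By (8), the series converges uniformly, depends continuously on $A$, and is bounded by one. Hence $|W_A(t)|\le e^t$ for $t\ge0$. On $(k,k+1)$ we have $W_A^{(k+1)}(t)=W_A(t-k-1)$. Integration by parts and orthonormality give

$$\int_{J_l}g_v(t)W_A(t)\,dt=c_lA_v,\qquad v\in\mathcal V_l.\tag{13}$$

For $v\in\mathcal V_l$, the moments of $\varphi_v$ vanish up to order $k(l)\ge k_0$. Its first $k_0$ iterated primitives are therefore compactly supported in $J_l-k(l)-1$. Consequently the contribution of level $l$ to $W_A$ on $[k_0-1,k_0]$ is supported in

$$I_l=J_l-\big(k(l)+1-k_0\big)\subset(k_0-1,k_0).$$

Denote the right endpoint of $I_l$ by $b_l$.

Define the initial function $\psi_A$ of the plant as follows. Let $x_1(t)=e^{-t}W_A(t)$ on $[k_0-1,k_0]$, and $x_1=0$ earlier. Let the other components be the constants

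$$x_2=e^{-k_0}r_{v^0},\qquad x_3=0,\qquad x_4=e^{2k_0},\qquad x_5=0.$$

Then $\psi_A$ is continuous and depends continuously on $A$. Changing the entries of level $l$ changes $\psi_A$ only on $I_l$. Moreover, $x_1(t)=e^{-t}W_A(t)$ for all $t\ge k_0$.

Fix $L>l_0$ and put $\Lambda=\{l_0,\dots,L\}$. For $\omega\in\{\pm1\}^L$ write $\omega_{<l}=(\omega_1,\dots,\omega_{l-1})$. Call $\omega$ a *path of $A$* if $\omega_{<l_0}=v^0$ and $A_{\omega_{<l}}=\omega_l$ for all $l\in\Lambda$. For any $\omega$, put

$$\bar x_3(t)=\sum_{i=l_0-1}^{L}\omega_i\lambda_i(t),\qquad \lambda_i(t)=\int_{k_0}^te^{3s-t}q_{i+1}(s)\,ds.\tag{14}$$

*Claim 1.* If $\omega$ is a path of $A$ and $|x_5|\le\frac14$ on $[k_0,T]$, where $T\le t_L$, then $x_4(t)=e^{2t}$ and $x_3(t)=\bar x_3(t)$ on $[k_0,T]$.

The formula for $x_4$ is immediate from (7). The variable $r=e^tx_2$ then satisfies

$$\dot r=\tilde K(t,r)W_A(t),\qquad r(t_{l_0})=r_{v^0}.$$

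Suppose that $r(t_l)=r_v$ with $v=\omega_{<l}$. By (8), $|\dot r|\le\gamma_{l-1}/4$ on $J_l\cap[k_0,T]$, so $\chi_v(r)=1$ there. On this set, therefore,

$$\dot r=\frac{\gamma_l}{c_l}\,g_vW_A,\qquad D(x_2,x_4)=\omega_{l-1}q_l.$$

If $t_{l+1}\le T$, then (13) gives $r(t_{l+1})=r_v+\gamma_l\omega_l=r_{\omega_{<l+1}}$. By induction, the formula for $D$ holds at every level up to time $T$. Integrating the equation for $x_3$ proves Claim 1.

**Step 3: Counting the ways in which information can leak.** For $t\ge k_0$ and $l\in\Lambda$, define

$$\begin{gathered}
P(t)=\{i\in\Lambda:\ t_i<t+\rho\},\qquad V(t)=\{i\in\Lambda:\ t\in\overline{I_i}+\Sigma\},\\
C_l=(b_l+\Sigma)\cap[k_0,\ t_l-\rho].
\end{gathered}\tag{15}$$

Thus $P(t)$ contains the levels that the plant reaches before time $t+\rho$. The set $V(t)$ contains the levels whose data may be passing through a delay output at time $t$. The finite set $C_l$ contains the instants at which level $l$ could leak prematurely.

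For fixed $\sigma$, the point $t-\sigma$ lies in at most two of the intervals $\overline{I_i}$ of one round. If it lies in one of them, then $\sigma\le t$. Therefore

$$V(t)\text{ contains at most }2N_k\text{ levels of each round whenever }t\le k+1.\tag{16}$$

Call $(l,t,S)$ *admissible* if $l\in\Lambda$, $t\in C_l$ and $l\in S\subset P(t)\cup V(t)$. For $m\in\Lambda$, let $n_m$ be $\nu$ times the number of admissible triples with $\max S=m$. We show that

$$n_m\le e_m\,2^{m-l_0}.\tag{17}$$

Consider such a triple and put $k=k(m)$. Since $l\le m$, there are at most $m$ choices of $l$. Since $t\le k+1$, there are at most $N_k$ choices of $t$ for each $l$. By (16), $V(t)$ has at most $2kN_k$ elements not exceeding $m$.

It remains to bound $\#P(t)$. Write $t=b_l+\sigma$ and $j=k(l)+1-k_0$. Then

$$0\le t_l-\rho-t=j-\sigma-\rho-2^{-k(l)}.$$

Thus $j-\sigma-\rho$ is positive, and by (11) and (12) it is at least $2\cdot2^{-k(l)/2}$. It follows that $t+\rho\le t_l-2^{-k(l)/2}$. The intervals $J_i$ that meet $[t_l-2^{-k(l)/2},t_l]$ have length at most $2^{1-k(l)}$. Hence every $i\in P(t)$ satisfies

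$$l-i\ge2^{k(l)/2-1}\ge\sqrt l/3.$$

Since $l_0\in P(t)$ and $l-\sqrt l/3$ increases with $l$, we obtain $\#P(t)\le m-\sqrt m/3-l_0+1$. Multiplying the numbers of choices for $l$, $t$ and $S$ gives (17).

**Step 4: Closing all leaks simultaneously.** For $l\in\Lambda$, let $\Psi_l:\mathbb S^{n_l}\to[-1,1]^{\mathcal V_l}$ be given by Lemma 2.8. For $a\in\prod_{l\in\Lambda}\mathbb S^{n_l}$, let $A(a)$ be the table whose level $l$ is $\Psi_l(a_l)$ for $l\in\Lambda$ and zero for $l>L$. Write $X(t;a)$ and $u(t;a)$ for the closed-loop signals with initial function $\psi_{A(a)}$.

For $S\subset\Lambda$ define

$$\hat X_S(t;a)=2^{-\#\Lambda}\sum_{\varepsilon\in\{\pm1\}^\Lambda}\varepsilon^SX(t;\varepsilon a).$$

These functions are continuous in $a$ and satisfy

$$\hat X_S(t;\varepsilon a)=\varepsilon^S\hat X_S(t;a),\qquad X(t;\varepsilon a)=\sum_{S\subset\Lambda}\varepsilon^S\hat X_S(t;a).\tag{18}$$

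Apply Lemma 2.7 to their $\nu$ components, for all admissible triples. By the definition of $n_m$, there is a point $a^*$ such that

$$\hat X_S(t;a^*)=0\qquad\text{for every admissible }(l,t,S).\tag{19}$$

*Claim 2.* If $t\in C_l$, then $X(t;\varepsilon a^*)$ does not depend on $\varepsilon_l$.

We use induction over the finite set $\bigcup_{l\in\Lambda}C_l$, in increasing order. Let $t\in C_l$, and let $i\in\Lambda$ lie outside $P(t)\cup V(t)$. Then $t\le t_i-\rho$ and $t\notin\overline{I_i}+\Sigma$. Every point of $(b_i+\Sigma)\cap[k_0,t]$ therefore belongs to $C_i$ and is strictly smaller than $t$.

By the induction hypothesis, reversing $\varepsilon_i$ does not change $X$ at those points. By Lemma 2.6, it does not change $X(t)$. So only sets $S\subset P(t)\cup V(t)$ contribute to the expansion (18) at $a^*$. By (19), those containing $l$ contribute nothing. This proves Claim 2.

A second application of Lemma 2.6 now gives, for every $t\ge k_0$,

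$$u(t;\varepsilon a^*)\ \text{ does not depend on }\varepsilon_i\ \text{ if }i\notin P(t)\cup V(t).\tag{20}$$

For $t<k_0$ the input is part of the fixed initial data, so (20) also holds there with $P(t)=V(t)=\emptyset$.

**Step 5: Choice of the signs.** Let $A^*=A(a^*)$, and let $\varepsilon$ be uniformly distributed on $\{\pm1\}^\Lambda$. With the convention $\operatorname{sgn}0=1$, define

$$\omega_{<l_0}=v^0,\qquad \omega_l=\varepsilon_l\operatorname{sgn}A^*_{\omega_{<l}}\quad(l\in\Lambda).\tag{21}$$

The map $\varepsilon\mapsto(\omega_l)_{l\in\Lambda}$ is a triangular bijection. Hence $\omega_{<l}$ is uniform on $\mathcal V_l$.

Since the maps $\Psi_l$ are odd, $\omega$ is a path of $A(\varepsilon a^*)$ unless $|A^*_{\omega_{<l}}|<1$ for some $l\in\Lambda$. By Lemma 2.8, (17) and (12),

$$\Pr\{\omega\text{ is not a path of }A(\varepsilon a^*)\}\le\sum_{l\in\Lambda}n_l2^{l_0-l}\le\tfrac14.\tag{22}$$

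With $\bar x_3$ given by (14), consider the random set

$$Z=\big\{t\in[k_0,t_L]:\ |u(t-d;\varepsilon a^*)-\bar x_3(t)|<e^t/2\big\}.$$

Fix $t\in[k_0+\theta,t_L]$, put $k=\lfloor t\rfloor$, and let

$$U=\{i\in\Lambda:\ t_i\ge t-\theta,\ \ t_{i+2}\le t\}\setminus V(t-d).$$

The intervals $J_i$ that meet $[t-\theta,t]$ belong to rounds $k-1$ and $k$. Their lengths lie between $2^{-k}$ and $2^{1-k}$. By (16) and (12),

$$\#U\ge\theta2^{k-1}-3-4N_k\ge\theta2^{k-2}.$$

Put $\underline\lambda=2^{-k-2}e^{2t}$. From (14) and $e^{-3\theta}\ge\frac12$ we get $\lambda_i(t)\ge\underline\lambda$ for $i\in U$. Also $0\le\lambda_i(t)\le8\underline\lambda$ whenever $t_i\ge t-\theta$. At most $4N_k+1$ levels outside $U$ satisfy both $t_i\ge t-\theta$ and $\lambda_i(t)\ne0$.

Condition on all $\varepsilon_j$ with $j\notin U$. This has three consequences.

- For $i\in U$ we have $t_i-\rho\ge t-2\theta\ge t-d$, so $i\notin P(t-d)$. By (20), $u(t-d;\varepsilon a^*)$ is fixed.
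- The signs $\omega_i$ with $t_i<t-\theta$ are fixed, because these levels precede $U$.
- By the triangular form of (21), the signs $\omega_i$, $i\in U$, remain independent and uniform.

Since $e^t/2\le2\underline\lambda$, the event $t\in Z$ forces $\sum_{i\in U}\omega_i\lambda_i(t)$ into a fixed interval of half-length

$$2\underline\lambda+8(4N_k+1)\underline\lambda\le42N_k\underline\lambda.$$

This interval can be covered by $43N_k$ open intervals of length $2\underline\lambda$. Lemma 2.9 yields

$$\Pr\{t\in Z\}\le86\,\theta^{-1/2}N_k2^{-k/2}.\tag{23}$$

By (12), the expected measure of $Z\cap[k_0+\theta,t_L]$ is at most $\frac1{64}$. By Markov's inequality, this measure exceeds $\frac1{16}$ with probability at most $\frac14$. In view of (22), there is an $\varepsilon$ for which $\omega$ is a path of $A(\varepsilon a^*)$ and $|Z|\le\theta+\frac1{16}\le\frac18$.

Fix this $\varepsilon$. Let $T\le t_L$ be maximal such that $|x_5|\le\frac14$ on $[k_0,T]$. By Claim 1, on this interval

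$$\dot x_5=-x_5+\chi\big(e^{-t}(u(t-d)-\bar x_3(t))\big).$$

The forcing term lies in $[0,1]$ and vanishes outside $Z$. Thus $0\le x_5\le|Z|\le\frac18$ on $[k_0,T]$, which forces $T=t_L$.

We have shown that, for every regular controller and every $L>l_0$, some table gives $x_4(t)=e^{2t}$ on $[k_0,t_L]$.

**Step 6: Passage to the limit.** Approximate the given maps $G,H,R$ locally uniformly by smooth bounded maps. All the resulting regular controllers share the constant $k_0$. For the $j$-th of them, take a table $A^j$ that gives $x_4(t)=e^{2t}$ on $[k_0,t_{l_0+j}]$.

A subsequence of these tables converges to a table $A$. By Lemma 2.5, the original loop has a solution starting from $\psi_A$ with $x_4(t)=e^{2t}$ on $[k_0,T^*)$. Either $T^*=\infty$ or the solution escapes at $T^*$. Shifting the initial time back to zero completes the proof of Theorem 3.1. ∎

**Remark 3.3.** For $\tau=0$ and every $d>0$, the integral predictor does stabilize (7). It computes $x(t+d)$ exactly from $x_t$ and the input on $[t-d,t)$, and it applies $u(t)=x_3(t+d)$. The state is bounded on $[0,d]$ by (4). From time $d$ on, (6) applies with $\mu=0$. Theorem 3.1 thus separates integral predictors from the whole class of Definition 2.3.

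**Remark 3.4.** The system (7) is built for this purpose, and its derivatives are unbounded. The theorem produces an unbounded solution but does not estimate the size of the set of such solutions. It makes no claim about semiglobal stabilization, plants without state delay, laws that are discontinuous in the state, or state-dependent delays and resets.

## IV. Stabilization via One Slowly Varying Delay

Lemma 2.6 reflects the fact that a constant delay replays a signal at its original speed. A varying delay can replay it slightly faster, which allows a model copy to catch up. The design below uses the periodically reset model of Karafyllis and Krstic [13]. Their predictor map is replaced by a second copy that performs this faster replay.

Let $\Delta=d+\tau>0$, and let $m$ be an integer with $m\delta>\Delta$. Introduce the available signal

$$w(t)=(w_0,\dots,w_m)(t)=\big(y(t+\Delta-m\delta),\ u(t),\ u(t-\delta),\dots,u(t-(m-1)\delta)\big).$$

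For $z=(z_1,\dots,z_m)\in\mathbb R^{mn}$, define

$$F(z,w)=\big(f(z_j,z_{j+1},w_j)\big)_{j=1}^m,\qquad z_{m+1}:=w_0.$$

**Theorem 4.1.** Let (1) satisfy Assumptions 2.1 and 2.2. Take any $T>\pi\Delta/2$, and put $h(t)=\Delta\cos^2\big(\pi t/(2T)\big)$. Consider the controller $u(t)=\alpha(\zeta_1(t))$ with

$$\dot z(t)=\big(1-\dot h(t)\big)F\big(z(t),w(t-h(t))\big),\qquad \dot\zeta(t)=F\big(\zeta(t),w(t)\big),\tag{24}$$

and the resets

$$\begin{aligned}
z(t)&=\big(y(t),y(t-\delta),\dots,y(t-(m-1)\delta)\big),&& t=2T,4T,\dots,\\
\zeta(t)&=z(t),&& t=T,3T,\dots.
\end{aligned}\tag{25}$$

The closed loop is globally asymptotically stable. That is, there is $\bar\beta\in\mathcal{KL}$ such that $\|(x,z,\zeta,u)(t)\|\le\bar\beta(B_0,t)$ for all $t\ge0$, where $B_0$ is the supremum norm of all initial data.

*Proof:* We first bound the solutions on finite intervals. Under Assumption 2.1, on a time interval of given length, the solutions of $\dot x=f(x,w,u)$ are bounded by a $\mathcal K_\infty$ function of the norms of the initial value and the inputs. This is the Fact stated in [13, Section 1].

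A similar bound holds for $\dot\zeta_1=f(\zeta_1,v(t),\alpha(\zeta_1))$ on an interval of length at most $\delta/2$, when $v$ is continuous. To see this, build an initial function on $[-\delta,0]$ that first follows $v$ and then moves linearly to the initial value of $\zeta_1$. Assumption 2.2 applied to this function gives the bound.

Divide time into fixed steps of length at most $\min\{\delta/2,\,m\delta-\Delta\}$ with no reset in their interiors. On each step, solve successively for

$$\zeta_m,\dots,\zeta_2,\quad \zeta_1\text{ and }u,\quad x,\quad z_m,\dots,z_1.$$

Each equation is of one of the two types above and is driven by signals already determined. For $z$, use the time variable $t-h(t)$, whose derivative lies in $(0,2)$. The resets only copy existing values. Hence solutions exist for all $t\ge0$, and on each bounded interval they are bounded by a $\mathcal K$ function of $B_0$.

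Next let $\mathbf x(s)=(x(s),x(s-\delta),\dots,x(s-(m-1)\delta))$. By (1),

$$\dot{\mathbf x}(s)=F\big(\mathbf x(s),w(s-d)\big),\qquad s\ge(m-1)\delta.$$

Let $s_1$ be the first positive multiple of $2T$ that is at least $\tau+(m-1)\delta$. At each reset of $z$ from $s_1$ on,

$$z(t)=\mathbf x(t-\tau)=\mathbf x(t+d-h(t)).$$

Between resets, $z(t)$ and $\mathbf x(t+d-h(t))$ solve the same equation. They therefore coincide for all $t\ge s_1$.

At odd multiples of $T$ we have $h=0$. The same uniqueness argument gives $\zeta(t)=\mathbf x(t+d)$ for $t\ge s_1+T$. Consequently $u(t-d)=\alpha(x(t))$ for $t\ge s_2:=s_1+T+d$, and Assumption 2.2 yields

$$\|x(t)\|\le\beta(\|x_{s_2}\|_c,\ t-s_2),\qquad t\ge s_2.$$

For $t\ge s_2$, the components of $z(t)$ and $\zeta(t)$ are values of $x$ at times not earlier than $t-\tau-m\delta$. Combining this with the bound on finite intervals gives $\bar\beta$. ∎

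**Remark 4.2.** Apart from the single delay $h(t)$, the controller (24)–(25) has the form (2)–(3). The rate $|\dot h|\le\pi\Delta/(2T)$ can be made arbitrarily small. The number $2m$ of model copies involves no Lipschitz constant, and two copies suffice when $d+\tau<\delta$. In particular, (7) can be globally stabilized under every positive bound on $|\dot h|$, but not under the bound zero.

## V. Extension to an Input-Affine System

The obstruction does not depend on the nonlinear way in which the input enters (7). Replace $u(t-d)$ in (7) by a new measured state $x_6$, where

$$\dot x_6=-x_6+u(t-d).\tag{26}$$

**Corollary 5.1.** The resulting smooth six-dimensional system has a constant input vector and a drift of linear growth, and it satisfies Assumptions 2.1 and 2.2. If $d+\tau>0$, every point-delay controller leaves some closed-loop solution unbounded.

*Proof:* Linear growth gives Assumption 2.1. For $d=0$, the feedback $u=D(x_2,x_4)x_4$ makes $\mu=x_6-x_3$ satisfy $\dot\mu=-\mu$. Applying (6) on $[0,t/2]$ and then on $[t/2,t]$ gives Assumption 2.2.

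Now fix a point-delay controller, its initial data, and the initial function of $x_6$. The signal $z_0(t)=x_6(t+d)$ obeys $\dot z_0=-z_0+u(t)$, and its values for $t\le0$ are determined by the fixed data. The measurement $x_6(t-\tau)$ equals $z_0(t-d-\tau)$. Thus the given controller, augmented by $z_0$ and with $z_0$ as its output, is a point-delay controller for (7). Theorem 3.1 applies. ∎

## VI. Conclusion

Sequential predictors cannot attain the generality of integral predictors for nonlinear retarded systems. Neither can any other continuous controller with finitely many states, constant point delays and prescribed reset instants. The failure occurs for a smooth plant of linear growth that a linear feedback renders GES and ISS, and it occurs for every positive input or output delay. Its cause is that constant delays allow stored information to change its position in a delay line only through finitely many continuous variables.

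For plants with one point delay in the state and a full-state output, one slowly varying delay together with periodic resets removes the obstruction under Assumptions 2.1 and 2.2. It remains open how fast the Lipschitz constant of the plant may grow with the size of the state before constant point delays cease to suffice.

## Appendix: Proof of Lemma 2.5

Let $B$ consist of $s_0$, the reset instants, and the discontinuities of the controller's initial data. The set $B+\Sigma$ is locally finite and is the same for all the loops considered. It contains every discontinuity of every signal. Choose $s_0<s_1<\dots\to\infty$ such that $s_{j+1}-s_j<\min\mathcal H$ and no point of $B+\Sigma$ lies in $(s_j,s_{j+1})$.

Suppose that, along a subsequence, all signals converge uniformly before $s_j$ and the values $X(s_j)$ converge. This holds for $j=0$. On $[s_j,s_{j+1})$ the delayed signals are already determined. They extend continuously to the closed interval and converge uniformly there. Thus the functions $X$ solve ordinary differential equations whose continuous right-hand sides converge locally uniformly. Extend these right-hand sides to all $t$ by freezing $t$ at the endpoints.

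By Kamke's convergence theorem [11, Chapter II, Theorem 3.2], a further subsequence converges to a noncontinuable solution of the limiting equation, uniformly on compact subsets of its interval of existence. If this interval ends at some $T^*\le s_{j+1}$, the solution is unbounded as $t\to T^*$, and the proof is finished.

Otherwise $X$ and $\eta$ converge uniformly on $[s_j,s_{j+1})$, and so do their left limits at $s_{j+1}$. The values $X(s_{j+1})$ converge as well, since the reset maps converge locally uniformly. The argument then continues with $j+1$. If it never stops, a diagonal subsequence gives the conclusion with $T^*=\infty$. ∎
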